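\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fngw}{\mathrm{FNGW}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{An Elementary Proof of the Metric Properties of the\\ Fused Network Gromov-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fused Network Gromov-Wasserstein distance of Yang, Labeau and d'Alch\'e-Buc compares graphs that carry features on their nodes and edges. Its foundational result is that optimal couplings exist and that the distance is a metric up to weak isomorphism, with a relaxed triangle inequality. The known proofs rest on Prokhorov's theorem, on a semicontinuity lemma for the weak topology and on the gluing lemma. In this work, we replace all three by one construction on the unit interval, which produces two optimal couplings that are already glued. The construction takes about a page and needs only a first course in measure theory. It covers arbitrary Polish node spaces, and treats finite and infinite exponents together.
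\end{abstract}

\section{Introduction}

Optimal Transport compares two graphs by searching for the coupling of their nodes that distorts their structure the least. This idea underlies the Gromov-Wasserstein (GW) distance~\cite{memoli,sturm}, its version for directed networks~\cite{cm} and its fused version for node features~\cite{vayer}. Yang, Labeau and d'Alch\'e-Buc~\cite{yang} added edge features, obtaining the Fused Network Gromov-Wasserstein (FNGW) distance. Their main theoretical result lists its metric properties (their Theorem~2.5) and relies on the existence of optimal couplings (their Theorem~2.4). Bauer, M\'emoli, Needham and Nishino~\cite{bauer} later placed these distances in a common framework, which allows measurable kernels with values in a separable metric space and yields an unrelaxed triangle inequality after renormalization.

The proofs in this line of work share one plan, laid out for instance in~\cite[Sections~2.3--2.4]{cm}. Prokhorov's theorem makes the set of couplings compact, and the cost is shown to be lower semicontinuous for weak convergence, so that a minimizer exists. Two minimizers are then joined by the gluing lemma, usually obtained by disintegration~\cite[Lemma~7.6]{villani}. Most of the work is done inside these quoted results. In fact, the gluing lemma is itself a special case of the theorem being proved (Remark~\ref{rem:gluing}).

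Several authors have found ways around disintegration. Cl\'ement and Desch~\cite{cd} gave an elementary proof of the triangle inequality for the Wasserstein distance, and Golse~\cite{golse} derived it from duality. Closest to the present work, Janson~\cite[Lemma~6.5]{janson} proved the triangle inequality for the cut and $L^1$ distances between kernels by gluing over finite partitions. These arguments for the triangle inequality do not produce an optimal coupling, which the description of graphs at distance zero requires.

This paper proposes to glue first and optimize afterwards. We glue two minimizing sequences on finer and finer finite partitions, where gluing is an explicit formula. The resulting numbers converge along a subsequence, and we read their limits as lengths of nested subintervals of $[0,1)$. The finite formula is the one used by Janson, the nested intervals come from Skorokhod's representation theorem~\cite{skorokhod}, and discretizing before passing to a limit is a classical route to the gluing lemma~\cite{bp}. Our contribution is to arrange these devices so that a single limit gives both optimality and gluing, with no theory of weak convergence.

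\paragraph{Summary of contributions:}
\begin{itemize}[leftmargin=*]
\item We construct directly three maps on $[0,1)$ whose two consecutive pairs are both optimal couplings (Proposition~\ref{prop:joint}). This is the only auxiliary statement in the proof.
\item We deduce Theorems~2.4 and~2.5 of~\cite{yang} in a few lines, for all Polish node spaces, all metric feature spaces and all exponents, including $p=\infty$.
\end{itemize}

\paragraph{Notations:}
Measures on Polish spaces are Borel probability measures, $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, and $f_\#\nu$ is the pushforward of $\nu$ by $f$. The pullback of a function $k$ of two variables is $f^\#k(s,s')=k(f(s),f(s'))$. We write $\lambda$ for the Lebesgue measure on $I=[0,1)$. Once an exponent $r\in[1,\infty]$ is fixed, $\|c\|_\nu$ stands for $\|c\|_{L^r(\nu\otimes\nu)}$.

\section{Fused Network Gromov-Wasserstein Distance}

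This section recalls the distance and states the two theorems, numbered as in~\cite{yang}. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[FNGW Distance~\cite{yang}]\label{def:fngw}
Fix metric spaces $(\Psi,d_\Psi)$ and $(\Omega,d_\Omega)$. Let $\mathcal G$ consist of the tuples $g_X=(X,\psi_X,\varphi_X,\omega_X,\mu_X)$ in which $X$ is Polish, $\mu_X$ is a fully supported measure on $X$, and the maps $\psi_X:X\to\Psi$, $\varphi_X:X^2\to\mathbb R$ and $\omega_X:X^2\to\Omega$ are bounded and continuous. Fix $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, $p\in[1,\infty]$ and $q\in[1,\infty)$. For $g_X,g_Y\in\mathcal G$, set
\begin{align*}
\ell_{XY}\big((x,y),(x',y')\big)={}&(1-\alpha-\beta)\,d_\Psi\big(\psi_X(x),\psi_Y(y)\big)^q\\
&+\alpha\, d_\Omega\big(\omega_X(x,x'),\omega_Y(y,y')\big)^q+\beta\,\big|\varphi_X(x,x')-\varphi_Y(y,y')\big|^q
\end{align*}
and, omitting the parameters from the notation,
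\begin{equation}\label{eq:def}
\fngw(g_X,g_Y)=\inf_{\mu\in\Pi(\mu_X,\mu_Y)}\|\ell_{XY}\|_{L^p(\mu\otimes\mu)}.
\end{equation}
\end{definition}

\begin{remark}[Weights]
The range written in~\cite{yang} is $(\alpha,\beta)\in[0,1]^2$, but the condition $\alpha+\beta\le1$ is implicit there. Without it, their formula with $p=1$ is negative for two one-node graphs that differ only by their node feature.
\end{remark}

\begin{remark}[The Case $q=\infty$]\label{rem:qinf}
The value $q=\infty$ is also listed in~\cite{yang}, with no convention for the powers. We use the usual one: $\ell_{XY}$ is then the largest of the three distances above among those with positive weight. Both theorems below include this case. The other possible reading, $t^\infty=\lim_q t^q$, would make Theorem~\ref{thm:opt} false.
\end{remark}

\begin{theorem}[Optimal Coupling]\label{thm:opt}
For all $g_X,g_Y\in\mathcal G$, the infimum in~\eqref{eq:def} is attained.
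\end{theorem}

\begin{theorem}[Metric Properties]\label{thm:metric}
The following hold for all $g_X,g_Y,g_Z\in\mathcal G$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\fngw(g_X,g_Y)\ge0$ and $\fngw(g_X,g_X)=0$.
\item $\fngw(g_X,g_Y)=\fngw(g_Y,g_X)$.
\item $\fngw(g_X,g_Y)=0$ if and only if there are a Borel probability space $(S,\nu)$ and measurable maps $f_X:S\to X$, $f_Y:S\to Y$ with $(f_X)_\#\nu=\mu_X$, $(f_Y)_\#\nu=\mu_Y$ and
\begin{equation}\label{eq:iso}
\big\|(f_X,f_Y)^\#\ell_{XY}\big\|_{L^\infty(\nu\otimes\nu)}=0.
\end{equation}
\item For $q<\infty$, the function $\fngw^{1/q}$ satisfies the triangle inequality, and therefore
\[
\fngw(g_X,g_Z)\le2^{q-1}\big(\fngw(g_X,g_Y)+\fngw(g_Y,g_Z)\big).
\]
For $q=\infty$, $\fngw$ itself satisfies the triangle inequality.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:iso} is the weak isomorphism condition of~\cite{yang}: every feature with positive weight has the same pullback from $X$ and from $Y$, almost everywhere. The unrelaxed inequality in (iv) goes beyond~\cite{yang}, but is known from~\cite{bauer}.

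\section{Jointly Optimal Couplings}

Both theorems come from the next statement, in which the same middle map serves two transport problems.

\begin{proposition}[Jointly Optimal Couplings]\label{prop:joint}
Let $\mu_X,\mu_Y,\mu_Z$ be measures on Polish spaces $X,Y,Z$, and let $r\in[1,\infty]$. Let $c:(X\times Y)^2\to[0,\infty)$ and $c':(Y\times Z)^2\to[0,\infty)$ be bounded and continuous. There are Borel maps $f_X,f_Y,f_Z$ from $I$ to $X,Y,Z$ such that
\begin{itemize}[leftmargin=*]
\item $(f_X,f_Y)_\#\lambda$ belongs to $\Pi(\mu_X,\mu_Y)$ and minimizes $\pi\mapsto\|c\|_\pi$ on this set;
\item $(f_Y,f_Z)_\#\lambda$ belongs to $\Pi(\mu_Y,\mu_Z)$ and minimizes $\sigma\mapsto\|c'\|_\sigma$ on this set.
\end{itemize}
\end{proposition}

Table~\ref{tab:compare} shows what takes the place of each tool of the usual proof. Two observations make the replacement possible. First, the marginals are fixed, so the nested sets that we build automatically shrink to points, and no tightness argument is needed. Second, we approximate the cost from below, so we need neither error estimates nor uniform continuity, and $r=\infty$ requires no extra limit.

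\begin{table}[ht]
\centering
\caption{Ingredients of the usual proof and of the present one.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Task & Usual proof & This paper\\
\midrule
Joining two couplings & Gluing lemma, disintegration & Formula~\eqref{eq:glue}\\
Finding a limit & Tightness, Prokhorov's theorem & Subsequences in $[0,1]$, nested intervals\\
Bounding its cost & Weak convergence of products & Monotone convergence\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison with the Usual Proof]\label{rem:gluing}
If the results in the middle column are taken for granted, the usual proof can be written in a few lines. The simplification here concerns the complete argument, from which these results disappear. The distinction matters because Theorem~\ref{thm:metric} with $\alpha=\beta=0$ already implies the gluing lemma for all Polish spaces. Any complete proof must therefore do the work of that lemma, and ours obtains optimal couplings from the same construction.
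\end{remark}

\section{Conclusion}

The existence of optimal couplings and the metric properties of the FNGW distance follow from one elementary construction on the unit interval. The proof uses neither the full support of the measures nor any separability or completeness of the feature spaces. It does use the continuity of the features assumed in~\cite{yang}; the merely measurable kernels of~\cite{cm,bauer} are not treated here.

\appendix
\section{Technical Proofs}\label{app:proofs}

Sections~\ref{sec:joint} and~\ref{sec:thms} contain the whole proof. Besides the basic properties of Borel maps and measures, they use only the Bolzano-Weierstrass theorem, bounded and monotone convergence, and Minkowski's inequality. Section~\ref{sec:remarks} justifies two side remarks and is not needed for the theorems.

\subsection{Proof of Proposition~\ref{prop:joint}: Jointly Optimal Couplings}\label{sec:joint}

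\begin{proof}
Give each of the three spaces a complete compatible metric bounded by $1$, and enumerate a countable base of its topology. For $m\ge0$, say that two points lie in the same \emph{$m$-cell} if they belong to the same sets among the first $m$ of the base. The $m$-cells form a finite Borel partition. The $m$-cell $[x]_m$ of a point $x$ decreases with $m$, and $\diam[x]_m\to0$, because $[x]_m$ is eventually contained in any basic neighborhood of $x$. An \emph{$m$-box} is a product $A\times B\times C$ of $m$-cells of $X$, $Y$ and $Z$.

\medskip\noindent\textbf{Step 1: Weighting the boxes.}
Take minimizing sequences $\pi_n\in\Pi(\mu_X,\mu_Y)$ and $\sigma_n\in\Pi(\mu_Y,\mu_Z)$ for the two problems. Give each $n$-box the weight
\begin{equation}\label{eq:glue}
t_n(A\times B\times C)=\frac{\pi_n(A\times B)\,\sigma_n(B\times C)}{\mu_Y(B)},\qquad\text{with }0/0=0,
\end{equation}
and give each $m$-box with $m<n$ the total weight of the $n$-boxes it contains. Summing the weights over $C$ gives $\pi_n(A\times B)$, and summing them over $A$ gives $\sigma_n(B\times C)$. This is clear for $n$-boxes, and follows by addition for $m$-boxes with $m<n$. In particular, the $0$-box $X\times Y\times Z$ has weight $1$.

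There are countably many boxes. By a diagonal argument, along a subsequence $t_n(Q)$ tends to a limit $t(Q)\in[0,1]$ for every box $Q$. From now on $n$ runs along this subsequence. Finite sums pass to the limit, so the $t$-weight of an $m$-box is the sum of those of the $(m+1)$-boxes it contains.

\medskip\noindent\textbf{Step 2: Building the maps.}
Assign $I$ to the $0$-box. Inductively, cut the interval of each $m$-box into consecutive half-open intervals, possibly empty, of lengths $t(Q)$, one for each $(m+1)$-box $Q$ it contains. For $u\in I$, let $A_m(u)\times B_m(u)\times C_m(u)$ be the $m$-box whose interval contains $u$. These boxes decrease with $m$, and Step~1 gives, for all $m$-cells $A,B,C$,
\begin{equation}\label{eq:tables}
\lambda\{A_m=A,\,B_m=B\}=\lim_n\pi_n(A\times B),\qquad
\lambda\{B_m=B,\,C_m=C\}=\lim_n\sigma_n(B\times C).
\end{equation}
Summing the first identity over $B$ gives $\lambda\{A_m=A\}=\mu_X(A)$. Hence, for every real function $F$ of the cells,
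\begin{equation}\label{eq:law}
\int_I F(A_m(u))\,du=\int_X F([x]_m)\,d\mu_X(x).
\end{equation}
For $F=\diam$, the right-hand side tends to $0$ by bounded convergence. Since $\diam A_m(u)$ is nonincreasing in $m$, it tends to $0$ for almost every $u$. Pick a point $a(A)$ in each cell $A$. For almost every $u$, the sequence $a(A_m(u))$ is Cauchy, and we call its limit $f_X(u)$. Taking $f_X$ constant on the remaining Borel null set, we obtain a Borel map.

Now apply~\eqref{eq:law} to $F=\phi\circ a$, with $\phi$ bounded and continuous on $X$. As $a([x]_m)\to x$, bounded convergence gives $\int\phi\circ f_X\,d\lambda=\int\phi\,d\mu_X$. Thus $(f_X)_\#\lambda=\mu_X$. In the same way, $B_m$ and $C_m$ define maps $f_Y$ and $f_Z$ with laws $\mu_Y$ and $\mu_Z$.

\medskip\noindent\textbf{Step 3: Bounding the cost.}
Put $R_m(u)=A_m(u)\times B_m(u)$ and
\[
c_m(u,u')=\inf_{R_m(u)\times R_m(u')}c .
\]
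For almost every $u$, the sets $R_m(u)$ decrease, have diameters tending to $0$, and contain points converging to $(f_X(u),f_Y(u))$. By continuity of $c$, the functions $c_m$ therefore increase almost everywhere to $(f_X,f_Y)^\#c$.

Fix $m$ and $\theta\in(0,1)$. By~\eqref{eq:tables}, for all large $n$ we have $\pi_n(R)\ge\theta\,\lambda\{R_m=R\}$ for each of the finitely many products $R$ of two $m$-cells. The function $c_m$ is constant on $\{R_m=R\}\times\{R_m=R'\}$. The function $c$ is at least this constant on $R\times R'$, whose $\pi_n\otimes\pi_n$-measure is at least $\theta^2$ times as large. Since the sets $R\times R'$ are disjoint,
\[
\theta^{2/r}\,\|c_m\|_\lambda\le\|c\|_{\pi_n},\qquad\text{with }2/\infty=0 .
\]
Let $n\to\infty$, then $\theta\to1$, then $m\to\infty$. Monotone convergence holds in $L^r$ for every $r\in[1,\infty]$, in the sense that the norms increase to the norm of the limit. It gives
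\[
\|c\|_{(f_X,f_Y)_\#\lambda}=\big\|(f_X,f_Y)^\#c\big\|_\lambda\le\lim_n\|c\|_{\pi_n}=\inf_{\pi\in\Pi(\mu_X,\mu_Y)}\|c\|_\pi .
\]
So the coupling $(f_X,f_Y)_\#\lambda$ is optimal. The same argument, with $c'$ and the second identity in~\eqref{eq:tables}, applies to $(f_Y,f_Z)_\#\lambda$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:opt} and~\ref{thm:metric}: Existence and Metric Properties}\label{sec:thms}

\begin{proof}
Set $c_{XY}=\ell_{XY}^{1/q}$, $r=pq$ and $D=\fngw^{1/q}$ if $q<\infty$. Set $c_{XY}=\ell_{XY}$, $r=p$ and $D=\fngw$ if $q=\infty$. In both cases $c_{XY}$ is bounded and continuous, and it is a weighted $\ell^q$ norm of three distances between features. It is thus symmetric in the two graphs, and $c_{XZ}\le c_{XY}+c_{YZ}$ at corresponding points.

Call $(f_X,f_Y)$ \emph{admissible} if these are measurable maps on a common probability space $(S,\nu)$, with laws $\mu_X$ and $\mu_Y$. For such a pair, put
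\[
\Delta(f_X,f_Y)=\big\|(f_X,f_Y)^\#c_{XY}\big\|_\nu=\|c_{XY}\|_{(f_X,f_Y)_\#\nu}.
\]
The law of an admissible pair is a coupling, and every coupling is the law of the two projections. Hence $D(g_X,g_Y)$ is the infimum of $\Delta$ over admissible pairs. Proposition~\ref{prop:joint}, applied to $c_{XY}$ and $c_{YZ}$, gives maps on $(I,\lambda)$ with
\begin{equation}\label{eq:both}
\Delta(f_X,f_Y)=D(g_X,g_Y),\qquad\Delta(f_Y,f_Z)=D(g_Y,g_Z).
\end{equation}
The first equality, for any choice of $g_Z$, proves Theorem~\ref{thm:opt}. We now check the items of Theorem~\ref{thm:metric}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\Delta\ge0$ and $\Delta(\mathrm{id}_X,\mathrm{id}_X)=0$.
\item Exchanging the two maps does not change $\Delta$.
\item By~\eqref{eq:both}, $D(g_X,g_Y)=0$ if and only if some admissible pair has $\Delta=0$, and this pair can be taken on $(I,\lambda)$. The equality $\Delta=0$ says that $(f_X,f_Y)^\#\ell_{XY}$ vanishes almost everywhere, which is~\eqref{eq:iso}.
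\item For the maps in~\eqref{eq:both}, the pair $(f_X,f_Z)$ is admissible, so Minkowski's inequality gives
\[
D(g_X,g_Z)\le\Delta(f_X,f_Z)\le\Delta(f_X,f_Y)+\Delta(f_Y,f_Z)=D(g_X,g_Y)+D(g_Y,g_Z).
\]
For $q<\infty$, raise this to the power $q$ and use $(a+b)^q\le2^{q-1}(a^q+b^q)$.\qedhere
\end{enumerate}
\end{proof}

The norm in~\eqref{eq:iso} may also be read as a true supremum. Indeed, if the continuous function $\ell_{XY}$ vanishes $\mu\otimes\mu$-almost everywhere, then it vanishes on all of $(\supp\mu)^2$, and one can take $S=\supp\mu$ with the two projections.

\subsection{Justification of Remarks~\ref{rem:qinf} and~\ref{rem:gluing}}\label{sec:remarks}

In both paragraphs, $\alpha=\beta=0$, $p=1$, and the functions $\varphi$ and $\omega$ are constant.

\paragraph{The reading $t^\infty=\lim_q t^q$.}
Let $\Psi=\mathbb R$ with the metric $\min(|s-t|,1)$. Let $X=Y=[0,1]$ with the Lebesgue measure, $\psi_X(x)=x$ and $\psi_Y(y)=1+y$. Under this reading, the cost of a coupling is the probability that $y\ge x$. The coupling $y=x-\varepsilon \bmod 1$ has cost $\varepsilon$, so the infimum is $0$. It is not attained, because $x$ and $y$ have the same mean.

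\paragraph{The gluing lemma as a special case.}
Let $\pi$ on $X\times Y$ and $\sigma$ on $Y\times Z$ have the same marginal $\mu_Y$ on $Y$. Take $q=1$ and $\Psi=Y$, with a bounded compatible metric. Consider the three graphs carried by $(\supp\pi,\pi)$, $(\supp\mu_Y,\mu_Y)$ and $(\supp\sigma,\sigma)$, whose node feature is the $Y$-coordinate. Using the projections onto $Y$, item (iii) of Theorem~\ref{thm:metric} shows that the middle graph is at distance $0$ from the other two. By (iv), these two are at distance $0$ from each other. By (iii) again, some probability space carries $(x,y)$ with law $\pi$ and $(y',z)$ with law $\sigma$ such that $y=y'$ almost surely. The law of $(x,y,z)$ has marginals $\pi$ and $\sigma$, which is the conclusion of the gluing lemma.

\end{document}
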